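\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\def\phi{\varphi}
\def\P{\mathbb P}
\def\eps{\varepsilon}
\def\K{\mathcal K}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{zam}{Remark}

\begin{document}

\centerline{\bf Testing Exponentiality by the Fluctuations of Pairwise Ratios:}
\centerline{\bf Consistency and Lower Bounds}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The exponentiality tests of Nikitin and Volkova compare the $U$-empirical distribution function $H_n$ of the ratios $X_i/X_j$ with the Fisher law $F_{(2,2)}$. They are inconsistent against the non-exponential laws which have the same ratio distribution. We show that the fluctuations of $H_n$ detect all these laws except the inverse exponential one, which no test based on $H_n$ can detect. More generally, two continuous laws with a common ratio distribution and finite moments of some positive and negative orders either agree up to scale and inversion or generate mutually singular limiting processes. An explicit test is constructed which is consistent against every continuous alternative other than the inverse exponential law. It tolerates arbitrary perturbations of $H_n$ of uniform size $o(n^{-1/2})$, and this order cannot be improved. A second threshold is found at $n^{-1}$. For each detectable alternative with ratio law $F_{(2,2)}$ and perturbations of size $n^{-a}$, the smallest sum of error probabilities is at least $\exp(-C\ln^3n)$ if $a<1$ and at most $\exp(-n^c)$ if $a>1$.
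\end{abstract}

\section{Introduction}

Consider a sample $X_1,\ldots,X_n$ of positive independent random variables (rv's) with a continuous distribution function (df) $G$. The hypothesis $H_0$ states that $G$ is exponential with an unknown scale parameter. Under $H_0$ the ratio $X_1/X_2$ has the df $F_{(2,2)}(t)=t/(1+t)$. Starting from this property, Nikitin and Volkova \cite{NV} introduced the $U$-empirical df
$$
H_n(t)=\frac1{n(n-1)}\sum_{i\ne j}{\bf 1}\{X_i/X_j<t\}
$$
and the statistics
$$
W_n=\int_0^\infty\big(F_{(2,2)}(t)-H_n(t)\big)\mu e^{-\mu t}dt,\qquad D_n=\sup_{t\ge0}|F_{(2,2)}(t)-H_n(t)|,
$$
where $\mu>0$. They found high local Bahadur efficiencies for several common alternatives.

The ratio property was stated as a characterization in \cite{NA}, but it is not one. As recalled in \cite{NV}, this follows from the work of Mauldon \cite{Mau} and Kotlarski \cite{Kot62}. Denote by $\K$ the class of all df's with ratio law $F_{(2,2)}$. Kotlarski's examples in $\K$ have the densities
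$$
\lambda x^{-2}e^{-\lambda/x},\qquad (1+x^2)^{-3/2},\qquad x(1+x^2)^{-3/2},\qquad x>0 .
$$
The first is the {\it inverse exponential} law. We write $\K_1$ for the class $\K$ with the exponential and inverse exponential laws removed.

On $\K$ the sequences $\sqrt nW_n$ and $\sqrt nD_n$ are bounded in probability. In \cite{NV} the resulting inconsistency is accepted as the price of using a property which is not a characterization. Consistent tests of this type are built from true characterizations, see, e.g., \cite{CMO}. The same obstacle arises for tests based on interpoint distances, and the power analysis in \cite{WPTM} excludes alternatives with the same distance distribution.

The aim of this paper is to find out how much of this inconsistency is forced by the use of $H_n$. One exception is unavoidable. The map $X_i\mapsto1/X_i$ does not change $H_n$, so the power of any test based on $H_n$ at the inverse exponential law equals its size. On the other hand, Boutin and Kemper \cite{BK} showed that a generic finite set is determined up to isometry by its unlabelled distances; see \cite{HD} for reconstruction on the line. Hence the exact list of all ratios determines a sample from a density up to scale and inversion. This argument uses the individual jumps of $H_n$, whose size is of order $n^{-2}$. It says nothing about the scale $n^{-1/2}$ on which $U$-empirical tests work.

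We prove that the missing information is already present on the scale $n^{-1/2}$. {\it For every $G\in\K_1$ the Gaussian limit of $\sqrt n(F_{(2,2)}-H_n)$ is singular with respect to its null limit.} The same holds for any continuous null law with finite moments of some positive and negative orders, and any alternative which has the same ratio law but is not obtained by rescaling or inversion (Theorem \ref{sing}). The proof gives an explicit test which is consistent against all continuous alternatives except the inverse exponential law (Theorem \ref{cons}). It can be added to the tests of \cite{NV} with no loss of Bahadur efficiency.

To see how far one can go, we let the statistician know $H_n$ only up to an arbitrary error of uniform size $\eps_n$. For every $G\in\K_1$, both error probabilities can be made to vanish if and only if $\sqrt n\eps_n\to0$. Their rate of decrease has a second threshold at $\eps_n=n^{-1}$ (Theorem \ref{thr}). Finally, we construct alternatives whose total variation distance from the exponential and inverse exponential laws is at least $c(\ln n)^{-15}$, and against which all tests asymptotically fail if $\eps_n=n^{-a}$, $1/2<a<1$ (Theorem \ref{ex}).

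Two ideas used below are classical. The joint law of two differences, or equivalently the bispectrum, determines a sufficiently regular distribution up to a shift \cite{Kot67}, \cite{JK}. The real part of the bispectrum can be read from triple correlations of intensity fluctuations, as proposed in optics by Gamo \cite{Gamo}. We use Gamo's idea for errors smaller than $n^{-1}$. On the scale $n^{-1/2}$ we have only pair correlations of a Gaussian process, distorted by unknown phases, and we remove these phases by means of Ramsey's theorem.

Throughout, $\|\cdot\|$ is the supremum norm and $F_0$ is the standard exponential df. The letters $c,C$ denote positive constants which may change from line to line and are absolute unless stated otherwise.

\section{Limiting process $\eta_G$}

\subsection{Gaussian approximation}

Put $Y_i=\ln X_i$, let $Y$ be an independent copy of $Y_1$, and let $H_G$ be the df of $X_1/X_2$. By symmetry it is enough to consider $H_n(t)$ for $t=e^v\ge1$. For $v\ge0$ define
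\begin{gather*}
\eta_n(v)=\sqrt n\big(H_G(e^v)-H_n(e^v)\big),\\
p_v(y)=\P(|Y-y|\ge v),\qquad \bar p(v)=\P(|Y_1-Y_2|\ge v).
\end{gather*}
Let $\alpha_n$ be the empirical process of $Y_1,\dots,Y_n$, and let $\beta(y)$ be a Brownian bridge at time $G(e^y)$. The integrals $\int q\,d\beta$ are centered Gaussian rv's with the same covariances as the rv's $q(Y)$. The limit of $\eta_n$ is
\begin{equation}\label{eta}
\eta_G(v)=\int p_v\,d\beta=\int\big(\beta(y-v)-\beta(y+v)\big)\,dG(e^y).
\end{equation}
Its paths are continuous and vanish at infinity, and $E\eta_G^2(v)\le\bar p(v)$.

\begin{lem}\label{kmt}
For any continuous $G$ and $n\ge2$ the sample and $\beta$ can be defined on one probability space so that for all $x\ge\ln n$
$$
\P\big(\|\alpha_n-\beta\|+\|\eta_n-\eta_G\|>Cx/\sqrt n\big)\le Ce^{-x}.
$$
\end{lem}

\begin{proof}
For $\|\alpha_n-\beta\|$ this is the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}. The function $U_n(v)=1-H_n(e^v)$ is a $U$-statistic with the kernel $\frac12{\bf1}\{|y-y'|\ge v\}$. Put $M_n(v)=n^{-1}\sum_ip_v(Y_i)$. The Hoeffding decomposition reads
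$$
\eta_n(v)=\int p_v\,d\alpha_n+\sqrt n\,U_n^\circ(v),\qquad U_n^\circ=U_n-M_n+\bar p/2 .
$$
The first term differs from \eqref{eta} by at most $2\|\alpha_n-\beta\|$. The $U$-statistic $U_n^\circ(v)$ has a degenerate kernel bounded by 1. Therefore $\P(n|U_n^\circ(v)|>x)\le Ce^{-cx}$ for each $v$ and $x>0$, see \cite[Prop.~2.3]{AG}.

Choose $0=v_0<\dots<v_n=\infty$ with $\bar p(v_j)=1-j/n$. Since $U_n$, $M_n$ and $\bar p$ are nonincreasing,
$$
\|U_n^\circ\|\le\max_j|U_n^\circ(v_j)|+\max_j\big(M_n(v_j)-M_n(v_{j+1})\big).
$$
Each $n(M_n(v_j)-M_n(v_{j+1}))$ is a sum of independent rv's in $[0,1]$ with total mean 1, so it exceeds $x$ with probability at most $e^{2-x}$. A union bound over $j$ completes the proof.
\end{proof}

\subsection{Fourier transform of the limiting process}

We call two laws {\it similar} if one is the image of the other under $x\mapsto\lambda x$ or $x\mapsto\lambda/x$ for some $\lambda>0$. Similar laws give the same distribution of $H_n$ for every $n$.

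In the rest of this section $F$ and $G$ are continuous df's on $(0,\infty)$ such that
\begin{equation}\label{cond}
H_F=H_G,\qquad\int_0^\infty(x^\delta+x^{-\delta})\,dF(x)<\infty\quad\mbox{for some }\delta>0 .
\end{equation}
The product $EX^\delta\, EX^{-\delta}$ is determined by the ratio law, so $G$ satisfies the moment condition too. Hence the characteristic functions $\phi_F$ and $\phi_G$ of $Y$ are analytic near the real axis. They have a common modulus $\rho$, whose zeros are isolated. Introduce the bispectrum
$$
B_G(s,u)=\phi_G(s)\phi_G(u)\overline{\phi_G(s+u)} .
$$
The next lemma is a variant of the uniqueness theorem in \cite{Kot67}.

\begin{lem}\label{bis}
If $B_F\equiv B_G$, then $F$ and $G$ differ only in scale. If $F$ and $G$ are not similar, then $\re B_F\ne\re B_G$ almost everywhere in $\mathbb R^2$.
\end{lem}

\begin{proof}
If $B_F\equiv B_G$, then near zero the function $\theta=\phi_G/\phi_F$ has modulus 1 and satisfies $\theta(s+u)=\theta(s)\theta(u)$. So $\phi_G(\omega)=e^{ib\omega}\phi_F(\omega)$ near zero for some real $b$, and by analyticity everywhere.

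If the real parts agree on a set of positive measure, they agree identically. As $|B_F|=|B_G|$, we get $(\im B_F-\im B_G)(\im B_F+\im B_G)\equiv0$, and one of the two analytic factors vanishes identically. Inversion replaces $B_G$ by $\overline{B_G}$, so $F$ and $G$ are similar.
\end{proof}

By \eqref{cond}, the paths of $\beta$ and $\eta_G$ are integrable. The complex Gaussian process
$$
\zeta(\omega)=\int e^{i\omega y}d\beta(y)=-i\omega\int e^{i\omega y}\beta(y)\,dy
$$
has the covariances
\begin{equation}\label{covz}
\begin{split}
E\overline{\zeta(\omega)}\zeta(\omega')&=\phi_G(\omega'-\omega)-\overline{\phi_G(\omega)}\phi_G(\omega'),\\
E\zeta(\omega)\zeta(\omega')&=\phi_G(\omega+\omega')-\phi_G(\omega)\phi_G(\omega').
\end{split}
\end{equation}
For an integrable function $\eta$, and outside the zeros of $\rho$, put
\begin{equation}\label{Z}
Z(\omega)=\frac{\sqrt2\,\omega}{\rho(\omega)}\int_0^\infty\sin(\omega v)\,\eta(v)\,dv .
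\end{equation}
Let $\chi_G=\phi_G/\rho$. Since $\omega\int_0^\infty\sin(\omega v)p_v(y)\,dv=1-E\cos\omega(y-Y)$, for $\eta=\eta_G$ we have
\begin{equation}\label{Zz}
Z(\omega)=-\sqrt2\,\re\big(\overline{\chi_G(\omega)}\,\zeta(\omega)\big).
\end{equation}
Define
$$
A_G(\omega,\omega')=\phi_G(\omega'-\omega)\chi_G(\omega)\overline{\chi_G(\omega')},\qquad r_G=\re A_G .
$$
Then $|r_G|\le1$, $r_G(\omega,\omega)=1$, and \eqref{covz} gives
\begin{equation}\label{covZ}
|EZ(\omega)Z(\omega')-r_G(\omega,\omega')|\le\rho(\omega+\omega')+2\rho(\omega)\rho(\omega').
\end{equation}

We have no control of the phase $\chi_G$ at high frequencies. The following lemma shows that, whatever this phase is, $r_G$ stays away from $r_F$ {\it uniformly in frequency}. For ${\bf s}\in[0,1]^6$ put
$$
m({\bf s})=\min_{i<j<k}\big|\re(B_F-B_G)(s_j-s_i,s_k-s_j)\big|,\qquad
\kappa(F,G)=\frac1{9720}\int_{[0,1]^6}m^4({\bf s})\,d{\bf s}.
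$$
By Lemma \ref{bis}, $\kappa(F,G)>0$ if $F$ and $G$ are not similar.

\begin{lem}\label{ram}
For every $\omega$
$$
\frac12\int_0^1\!\!\int_0^1(r_F-r_G)^2(\omega+s,\omega+u)\,ds\,du\ge\kappa(F,G).
$$
\end{lem}

\begin{proof}
Fix ${\bf s}$ such that $\rho$ does not vanish at the six points $\omega_i=\omega+s_i$, and let $\Delta=\max_{i<j}|r_F-r_G|(\omega_i,\omega_j)$. The numbers $z=A_F(\omega_i,\omega_j)$ and $w=A_G(\omega_i,\omega_j)$ satisfy $|z|=|w|\le1$. Hence
$$
|w-z|\,|w-\bar z|=2|w|\,|\re w-\re z|\le2\Delta .
$$
Color the pair $\{i,j\}$ red if $|w-z|\le\sqrt{2\Delta}$, and blue otherwise. For a blue pair $|w-\bar z|\le\sqrt{2\Delta}$. Interchanging $i$ and $j$ conjugates both $z$ and $w$, so the color is well defined.

Every coloring of the pairs of six points in two colors contains a monochromatic triangle $i<j<k$. Along a triangle the phases cancel:
$$
A_G(\omega_i,\omega_j)A_G(\omega_j,\omega_k)A_G(\omega_k,\omega_i)=B_G(s_j-s_i,s_k-s_j),
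$$
and likewise for $F$. At this point, therefore, $B_G$ lies within $3\sqrt{2\Delta}$ of $B_F$ or of $\overline{B_F}$. In both cases $m({\bf s})\le3\sqrt{2\Delta}$, and so
$$
m^4({\bf s})\le324\sum_{i<j}(r_F-r_G)^2(\omega_i,\omega_j).
$$
It remains to integrate over ${\bf s}$ and to note that the 15 terms have equal integrals.
\end{proof}

\subsection{Singularity of the limiting laws}

We now estimate the discrepancy between $r_F$ and $r_G$ from a single path. Let
$$
Q(z,z';r)=\frac e2\big(e^r\cos(z+z')+e^{-r}\cos(z-z')\big)-1,\qquad|r|\le1 .
$$
If $(Z,Z')$ is a centered Gaussian vector with unit variances and correlation $r'$, then $E\cos(Z\pm Z')=e^{-1\mp r'}$. Consequently,
\begin{equation}\label{cosh}
EQ(Z,Z';r)=\cosh(r-r')-1\ge(r-r')^2/2 .
\end{equation}
For $T\ge1$ and $Z$ given by \eqref{Z} define
\begin{equation}\label{S}
S_T[\eta]=\frac1T\int_T^{2T}\!\!\int_0^1\!\!\int_0^1Q\big(Z(\omega+s),Z(\omega+u);r_F(\omega+s,\omega+u)\big)\,ds\,du\,d\omega .
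\end{equation}
This functional depends on $F$ but not on $G$.

The mean of $Q$ is a Lipschitz function of the covariance matrix of $(Z,Z')$. Put $\tau_T=T^{-1}\int_T^{6T}\rho(\omega)d\omega$. From \eqref{covZ}, \eqref{cosh} and Lemma \ref{ram} we obtain
\begin{equation}\label{mean}
|ES_T[\eta_F]|\le C\tau_T,\qquad ES_T[\eta_G]\ge\kappa(F,G)-C\tau_T .
\end{equation}

\begin{lem}\label{conc}
Let $\Phi$ be a real functional of complex functions on $[T,3T]$ such that $|\Phi(z)-\Phi(z')|\le\frac{20}T\int_T^{3T}|z-z'|\,d\omega$. Put $\sigma_T=\int_{-2T}^{2T}\rho(\omega)d\omega$. Then for $x>0$
$$
\P\big(|\Phi(\zeta)-E\Phi(\zeta)|\ge x\big)\le2\exp(-cTx^2/\sigma_T).
$$
In particular, this bound holds for $S_T[\eta_G]$ and $S_T[\eta_F]$.
\end{lem}

\begin{proof}
For $w\in L^2[T,3T]$ the variance of $\re\int\bar w\zeta\,d\omega$ is at most
$$
E\Big|\int\overline{w(\omega)}e^{i\omega Y}d\omega\Big|^2\le\iint|w(\omega)w(\omega')|\rho(\omega-\omega')\,d\omega\,d\omega'\le\sigma_T\int|w|^2d\omega .
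$$
So the covariance operator of $\zeta$ has norm at most $\sigma_T$. The functional $\Phi$ is Lipschitz in $L^2$ with the constant $K=20\sqrt{2/T}$. The Gaussian concentration inequality \cite{Led} gives the bound $2\exp(-x^2/(2K^2\sigma_T))$. The last assertion follows from \eqref{Zz}, because the derivatives of $Q$ in $z$ and $z'$ are bounded by $e\cosh1<5$.
\end{proof}

\begin{theorem}\label{sing}
Let the continuous df's $F$ and $G$ satisfy \eqref{cond}. If they are not similar, then the distributions of $\eta_F$ and $\eta_G$ in $C_0[0,\infty)$ are mutually singular.
\end{theorem}

\begin{proof}
As $F$ has no atoms, Wiener's theorem gives $T^{-1}\int_0^T\rho^2d\omega\to0$. Hence $\tau_T\to0$ and $\sigma_T=o(T)$ as $T\to\infty$. By \eqref{mean} and Lemma \ref{conc}, the probability of the set of integrable paths with $S_T>\kappa(F,G)/2$ tends to 0 for $\eta_F$ and to 1 for $\eta_G$.
\end{proof}

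\begin{zam}\rm
It is not enough to assume that all moments of $\ln X$ are finite. This is shown by an example of a kind familiar for triple correlations, cf.~\cite{JK}. Let $f$ be an even density of the Schwartz class whose Fourier transform is supported in $(-1/4,1/4)$. The densities $f(y)(1\pm\cos y)$ of $Y$ define two laws which are not similar. Their characteristic functions agree near 0, have opposite signs near $\pm1$, and vanish elsewhere. So their bispectra coincide. The bispectrum is the characteristic function of $(Y_2-Y_1,Y_3-Y_1)$, and the law of this pair determines both $H_G$ and the covariance of $\eta_G$.
\end{zam}

\section{Statistic $S_n$ and its consistency}

From now on $F=F_0$, so that $\phi_F(\omega)=\Gamma(1+i\omega)$, and we write $\kappa(G)=\kappa(F_0,G)$. For all $G\in\K$
\begin{equation}\label{rho}
\rho^2(\omega)=\frac{\pi\omega}{\sinh\pi\omega}\ge e^{-\pi|\omega|},\qquad\bar p(v)=\frac2{1+e^v}.
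\end{equation}
In particular, $\sigma_T\le C$ and $\tau_T\le Ce^{-T}$.

Let $\eps_n\ge0$ be given. A Borel function $\tilde H$ on $[1,\infty)$ is called {\it admissible} if $\|\tilde H-H_n\|\le\eps_n$. The statistician sees an admissible function, which may depend on the sample in any way. Exact data correspond to $\eps_n=0$. In all bounds for error probabilities, an error is counted if it occurs for at least one admissible $\tilde H$.

Suppose that $\sqrt n\eps_n\to0$. Define $T=T_n\to\infty$ and the test statistic by
\begin{gather*}
e^{-5T}=\max(\sqrt n\eps_n,\,n^{-1/4}),\\
S_n=S_T[\tilde\eta],\qquad\tilde\eta(v)=\sqrt n\big(F_{(2,2)}(e^v)-\tilde H(e^v)\big){\bf1}\{v\le10T\}.
\end{gather*}

\begin{lem}\label{err}
If $T\ge1$, then for all $G\in\K$ and $0<x\le1$
$$
\P_{H_0}(S_n>x)+\P_G\big(S_n\le\kappa(G)-x\big)\le Ce^{-cTx^2}.
$$
\end{lem}

\begin{proof}
By Lemma \ref{kmt} with $x=\ln n$, we have $\|\eta_n-\eta_G\|\le Ce^{-5T}$ outside an event of probability $C/n\le Ce^{-T}$. By \eqref{rho}, $E\int_{10T}^\infty|\eta_G|\,dv\le Ce^{-5T}$. Thus, outside an event of probability $Ce^{-T}$, all admissible $\tilde H$ satisfy
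$$
\int_0^\infty|\tilde\eta-\eta_G|\,dv\le Ce^{-4T}.
$$
On $[T,2T+1]$ the factor before the integral in \eqref{Z} is at most $CTe^{\pi T}$. Therefore
$$
|S_n-S_T[\eta_G]|\le CTe^{(\pi-4)T}\le Ce^{-T/2}.
$$
This applies also to $G=F_0$. For $x\ge C_1e^{-T/2}$, with $C_1$ large enough, the assertion now follows from \eqref{mean} and Lemma \ref{conc}. For smaller $x$ it holds after enlarging $C$, since $Tx^2$ is then bounded.
\end{proof}

\begin{theorem}\label{cons}
Let $\sqrt n\eps_n\to0$. Consider the test which rejects $H_0$ when
$$
S_n>T_n^{-1/3}\qquad\mbox{or}\qquad\sqrt n\,\|\tilde H-F_{(2,2)}\|>T_n .
$$
Its size tends to 0. Its power tends to 1 at every continuous df which is neither exponential nor inverse exponential.
\end{theorem}

\begin{proof}
By Lemma \ref{kmt}, $\sqrt n\|\tilde H-H_G\|$ is bounded in probability, uniformly over admissible $\tilde H$. Since $T_n\to\infty$ and $T_n=O(\ln n)$, the probability of the second inequality tends to 0 under $H_0$ and to 1 for $G\notin\K$. By Lemma \ref{err} with $x=T_n^{-1/3}$, the probability of the first one tends to 0 under $H_0$ and to 1 for $G\in\K_1$, where $\kappa(G)>0$.
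\end{proof}

For exact data the statistics $|W_n|$, $D_n$ and $S_n$ are scale-free. Let $L_n$ be three times the smallest of their attained levels.

\begin{cor}
For $0<\alpha<1$, the test which rejects $H_0$ when $L_n\le\alpha$ has size at most $\alpha$. It is consistent against every continuous alternative except the inverse exponential law. At any alternative where $|W_n|$ or $D_n$ has an exact Bahadur slope, $-2n^{-1}\ln L_n$ is asymptotically at least this slope.
\end{cor}

\begin{proof}
The size is bounded by Bonferroni's inequality. The preceding proof shows that the attained level of $D_n$ tends to 0 in probability for $G\notin\K$, and that of $S_n$ does so for $G\in\K_1$. The factor 3 does not affect exponential rates.
\end{proof}

\begin{zam}\rm
Only a small part of the ratios is needed. Let $\tilde H$ be the empirical df of $M$ unlabelled ratios drawn at random with replacement, so that $\|\tilde H-H_n\|=O_P(M^{-1/2})$. If $M/n\to\infty$, the conclusion of Theorem \ref{cons} holds with $\eps_n=(Mn)^{-1/4}$.
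\end{zam}

\section{Bounds for error probabilities}

Now we consider all tests, that is, all Borel maps $\psi$ from the space of bounded Borel functions on $[1,\infty)$ to $[0,1]$. The smallest sum of error probabilities is
$$
R_n(G,\eps_n)=\inf_\psi\Big(E_{H_0}\sup_{\tilde H}\psi(\tilde H)+E_G\sup_{\tilde H}\big(1-\psi(\tilde H)\big)\Big).
$$
The suprema are taken over admissible functions, and the expectations are outer ones if necessary. The test may depend on $G$.

\subsection{Small deviations of $\eta_G$}

By \eqref{rho} and Fourier inversion, for $G\in\K$ the rv $Y$ has a density $g$ with
\begin{equation}\label{der}
\|g^{(j)}\|\le\frac{j!}{2\pi}\int e^{|\omega|}\rho(\omega)\,d\omega\le Cj!,\qquad j\ge0 .
\end{equation}
Hence the derivatives $\eta_G^{(j)}(v)=\int\partial_v^jp_v\,d\beta$ have standard deviations at most $Cj!$. Together with $E\eta_G^2(v)\le2e^{-v}$ this gives
\begin{equation}\label{tail}
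E\sup_{v\ge L}\eta_G^2(v)\le2\int_L^\infty E|\eta_G\eta_G'|\,dv\le Ce^{-L/2}.
\end{equation}

\begin{lem}\label{ball}
For $G\in\K$ and $0<x\le1/2$ we have $\P(\|\eta_G\|\le x)\ge\exp(-C\ln^3(1/x))$.
\end{lem}

\begin{proof}
By \eqref{tail} there is an integer $L\le C\ln(1/x)$ such that the event $\sup_{v\ge L}|\eta_G(v)|\le x$ has probability at least $1/2$. On each interval $[l,l+1]$, $0\le l<L$, we have the Taylor expansion
$$
\eta_G(v)=\sum_{j\ge0}b_{lj}(v-l-1/2)^j,\qquad Eb_{lj}^2\le C .
$$
If all $|b_{lj}|\le x(3/2)^j/4$, then $|\eta_G|\le x$ on $[0,L]$.

We use the Khatri--\v Sid\'ak inequality, a standard tool for small deviations \cite{LS}. It says that the centered Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. It yields
$$
\P(\|\eta_G\|\le x)\ge\frac12\prod_{l<L}\prod_{j\ge0}\P\big(|b_{lj}|\le x(3/2)^j/4\big).
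$$
For each $l$ there are $O(\ln(1/x))$ factors with $x(3/2)^j\le1$, and each of them is at least $cx$. The product of the other factors is at least $c$.
\end{proof}

\subsection{Periodogram statistic $V_n$}

For errors smaller than $n^{-1}$ there is a faster test. Put
$$
d(G)=\max_{s,u\in[0,1]}|\re(B_G-B_{F_0})(s,u)| .
$$
By Lemma \ref{bis}, $d(G)>0$ for $G\in\K_1$.

\begin{lem}\label{per}
Let $a>1$ and $\gamma=\min((a-1)/3,\,1/8)$. For $n\ge n_0(a)$ and all $G\in\K$
$$
R_n(G,n^{-a})\le C\exp\big(-c\,n^\gamma d^2(G)\big).
$$
\end{lem}

\begin{proof}
Let $T=n^\gamma$, and let $(s,u)$ give the maximum in $d(G)$. The periodogram of the sample is a linear transform of $H_n$:
$$
I_n(\omega)=\frac1n\Big|\sum_je^{i\omega Y_j}\Big|^2=n-2(n-1)\omega\int_0^\infty\sin(\omega v)\big(1-H_n(e^v)\big)dv .
$$
Replace here $H_n$ by $\tilde H$ and the upper limit by $T$, and denote by $\tilde I$ the positive part of the result. Our statistic is
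$$
V_n=\frac1T\int_T^{2T}\exp\big(-\tilde I(\omega)-\tilde I(\omega+s)-\tilde I(\omega+s+u)\big)d\omega .
$$
Let $V$ be the same integral with $|\zeta|^2$ in place of $\tilde I$.

We first compare $V_n$ with $V$. Outside an event of probability $n^2e^{-T}$ all $|Y_i-Y_j|$ are less than $T$. Then $|\tilde I-I_n|\le6T^2n^{1-a}\le6/T$ on $[T,3T]$. Next, rescale $G$ so that $Y$ has median zero. Then $\P(|Y|\ge y)\le2\bar p(y)\le4e^{-y}$, and hence
$$
E\int_{|y|>T}(|\alpha_n|+|\beta|)\,dy\le Ce^{-T/2}.
$$
Apply Markov's inequality and Lemma \ref{kmt} with $x=T$. Outside an event of probability $Ce^{-T/4}$ we get on $[T,3T]$
$$
\big|\sqrt{I_n}-|\zeta|\big|\le\sqrt n\rho+3T\int|\alpha_n-\beta|\,dy\le C\big(\sqrt ne^{-T}+T^3n^{-1/2}+Te^{-T/4}\big)\le C/T .
$$
Thus, for large $n$, $|V_n-V|\le C/T$ outside an event of probability $Ce^{-T/4}$.

Now we compute $EV$. Let $(\omega_1,\omega_2,\omega_3)=(\omega,\omega+s,\omega+s+u)$. By \eqref{covz}, the covariances of the $\zeta(\omega_j)$ differ by $O(e^{-T})$ from those of a circular complex Gaussian vector with the covariance matrix $\Sigma=(\phi_G(\omega_j-\omega_k))$. For such a vector the mean of $\exp(-\sum|z_j|^2)$ is $1/\det({\rm Id}+\Sigma)$. For a general centered Gaussian vector this mean is a smooth function of the real covariance matrix. So $EV=1/\det({\rm Id}+\Sigma)+O(e^{-T})$, where
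$$
\det({\rm Id}+\Sigma)=8-2\big(\rho^2(s)+\rho^2(u)+\rho^2(s+u)\big)+2\re B_G(s,u)\in[1,8].
$$
The values of $1/\det({\rm Id}+\Sigma)$ for $G$ and $F_0$ differ by at least $d(G)/32$. Decide in favor of the value which is closer to $V_n$. If $d(G)\ge C_1/T$ with $C_1$ large enough, Lemma \ref{conc} applied to $V$ gives the assertion. Otherwise $Td^2(G)$ is bounded, and it suffices to enlarge $C$.
\end{proof}

\subsection{Two thresholds of accuracy}

\begin{theorem}\label{thr}
Let $G\in\K_1$.
\begin{enumerate}
\item[i)] $R_n(G,\eps_n)\to0$ if and only if $\sqrt n\eps_n\to0$.
\item[ii)] If $1/2<a<1$, then $\exp(-C\ln^3n)\le R_n(G,n^{-a})\le n^{-c}$ for large $n$.
\item[iii)] If $a>1$, then $R_n(G,n^{-a})\le\exp(-n^c)$ for large $n$.
\end{enumerate}
Here $C$ is absolute, while $c>0$ may depend on $a$ and $G$.
\end{theorem}

\begin{proof}
Sufficiency in i) follows from Theorem \ref{cons}. The upper bound in ii) is Lemma \ref{err} with $x=\kappa(G)/2$ and $T=\frac15\min(a-\frac12,\frac14)\ln n$. Statement iii) follows from Lemma \ref{per}.

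If $\|\eta_n\|\le\sqrt n\eps_n$, then $F_{(2,2)}$ itself is admissible. Whatever value a test takes at this function, its errors add up to at least the smaller of the two probabilities of this event:
$$
R_n(G,\eps_n)\ge\min_{G'\in\{F_0,G\}}\P_{G'}\big(\|\eta_n\|\le\sqrt n\eps_n\big).
$$
If $\sqrt n\eps_n$ stays away from zero along a subsequence, then so does the right-hand side, by Lemmas \ref{kmt} and \ref{ball}. This completes i). In case ii) the same lemmas bound the right-hand side from below by
$$
\exp\big(-C\ln^3(2n^{a-1/2})\big)-C\exp(-cn^{1-a}),
$$
and the second term is negligible.
\end{proof}

\section{Example of unfavorable alternatives}

The second threshold is more pronounced for alternatives close to $H_0$. Let $\xi,\xi_1,\xi_2,\dots$ be independent standard exponential rv's. The Weierstrass product for $\Gamma(1+i\omega)$ shows that under $F_0$
$$
Y\stackrel d={\rm const}-\sum_{j\ge1}(\xi_j-1)/j .
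$$
Reflecting some of the summands does not change the law of $Y_1-Y_2$. This is the classical source of non-uniqueness: up to scale, Kotlarski's three examples arise from reflecting all the terms, the even ones, and the odd ones. We change only the sign of $\xi_k$ and obtain $G_k\in\K$ with
$$
\phi_{G_k}(\omega)=\Gamma(1+i\omega)\,\frac{k+i\omega}{k-i\omega}=\Gamma(1+i\omega)\,e^{2i\arctan(\omega/k)} .
$$
Expanding the arctangent, we find that as $k\to\infty$
$$
k^3\re(B_{G_k}-B_{F_0})(s,u)\to-2su(s+u)\im B_{F_0}(s,u).
$$
Under $F_0$ the rv $Y$ has no center of symmetry. So $B_{F_0}\not\equiv\overline{B_{F_0}}$ by Lemma \ref{bis}, and the limit is nonzero almost everywhere. With Fatou's lemma this gives, for large $k$,
\begin{equation}\label{dk}
d(G_k)\ge ck^{-3},\qquad\kappa(G_k)\ge ck^{-12}.
\end{equation}
The quantity $\re B_G$ is the mean of a bounded function of three observations, and it is the same for similar laws. Hence the total variation distance from $G_k$ to every exponential or inverse exponential law is at least $ck^{-3}$.

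\begin{theorem}\label{ex}
Let $k=k_n\to\infty$.
\begin{enumerate}
\item[i)] Let $1/2<a<1$. Then $R_n(G_k,n^{-a})\to1$ if $k\ge\ln^5n$, and $R_n(G_k,n^{-a})\to0$ if $k\le(\ln n)^{1/25}$.
\item[ii)] Let $a>1$. Then $R_n(G_k,n^{-a})\to0$ if $k\le n^{\gamma/7}$, with $\gamma$ from Lemma \ref{per}.
\end{enumerate}
\end{theorem}

\begin{proof}
Both convergences to zero follow from \eqref{dk} and Lemmas \ref{err} and \ref{per}. Now let $\ell=\ln n$ be large and $k\ge\ell^5$. We shall construct functions $\tilde H$ which are admissible with probability tending to 1 and have almost the same law under $F_0$ and $G_k$.

\smallskip
{\it Step 1. Polynomial approximation.} Under $F_0$ the density of $Y$ is $f(y)=\exp(y-e^y)$, and we denote by $q_v=p_v-\bar p(v)$ the centered integrand in \eqref{eta}. Introduce the operator
$$
{\cal A}q(y)=2Eq(y-\xi/k)-q(y).
$$
Since $(k+i\omega)/(k-i\omega)=2k/(k-i\omega)-1$, the density of $Y$ under $G_k$ is $g={\cal A}f$. The corresponding centered integrand is ${\cal A}q_v$.

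Divide $J=[-4\ell,\ln(4\ell)]$ into intervals of equal length $h\in[1/(2\ell),1/\ell]$. Let $\cal V$ be the space of functions which vanish outside $J$ and are polynomials of degree less than $N=\lceil\ell\rceil$ on each interval. Then $\dim{\cal V}\le C\ell^3$. On polynomials
\begin{equation}\label{ser}
{\cal A}P=P+2\sum_{j\ge1}(-1/k)^jP^{(j)},
\end{equation}
and we define $\cal A$ on $\cal V$ by applying this formula on each interval separately.

Let $P_v\in{\cal V}$ consist of the Taylor polynomials of $q_v$ at the midpoints $y_0$ of the intervals. By \eqref{der}, each such polynomial differs from $q_v(y)$ by at most $C|y-y_0|^N$ for all real $y$. Therefore on $J$
$$
|q_v-P_v|+|{\cal A}q_v-{\cal A}P_v|\le CE(h+\xi/k)^N\le C2^N(h^N+N!\,k^{-N})\le n^{-2}.
$$
The same estimate holds for the derivatives in $v$. Outside $J$, the functions $q_v$, ${\cal A}q_v$ and their derivatives in $v$ are bounded. The complement of $J$ has mass $O(n^{-4})$ under $f$. It has mass $O(n^{-3})$ under $g$, because $g(y)\le2Ef(y-\xi/k)$ and
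$$
\P_{F_0}\big(Y>\ln(3\ell)\big)+\P\big(\xi/k>\ln(4/3)\big)\le2n^{-3}.
$$

\smallskip
{\it Step 2. Construction of $\tilde H$.} Under each of the two laws use the coupling of Lemma \ref{kmt} and an independent standard normal rv $\nu$. The rv ${\cal N}(q)=\int q\,d\beta+\nu Eq(Y)$ is centered Gaussian with variance $Eq^2(Y)$. Define a random linear functional on $\cal V$ by
$$
\Lambda(P)={\cal N}(P)\ \mbox{ under }F_0,\qquad\Lambda(P)={\cal N}({\cal A}P)\ \mbox{ under }G_k .
$$
In both cases put
$$
\tilde H(e^v)=F_{(2,2)}(e^v)-n^{-1/2}\Lambda(P_v){\bf1}\{v\le4\ell\}.
$$
The limiting process $\eta(v)$ equals ${\cal N}(q_v)$ under $F_0$ and ${\cal N}({\cal A}q_v)$ under $G_k$. By Step 1, the difference $\eta(v)-\Lambda(P_v)$ and its derivative have standard deviations $O(n^{-3/2})$. So the supremum of its modulus over $[0,4\ell]$ has mean $O(\ell n^{-3/2})$. By \eqref{tail}, $E\sup_{v\ge4\ell}|\eta(v)|=O(1/n)$. Lemma \ref{kmt} now gives $\|\tilde H-H_n\|=O_P(\ell/n)$. As $a<1$, the function $\tilde H$ is admissible with probability tending to 1 under both laws.

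\smallskip
{\it Step 3. Comparison of the two laws of $\Lambda$.} For $y\in J$ and $x\ge0$ we have $e^{-x}\le f(y-x)/f(y)\le e^{4\ell x}$. Hence $|g/f-1|\le C\ell/k$ on $J$, and $f$ varies by a factor at most $e^4$ on each interval of the partition. On such an interval, Markov's inequality in $L^2$ \cite{HST} states that $\|P'\|_2\le CN^2h^{-1}\|P\|_2$. By \eqref{ser} it implies $\|{\cal A}P-P\|_2\le C\ell^3k^{-1}\|P\|_2$. Thus, uniformly in $P\in{\cal V}$,
$$
\int({\cal A}P)^2g\,dy=\big(1+O(\ell^3/k)\big)\int P^2f\,dy .
$$
These integrals are the variances of $\Lambda(P)$ under $G_k$ and $F_0$. Diagonalize the two quadratic forms simultaneously, and let $\lambda_i$ be the ratios of the variances. The Kullback--Leibler distance between the two laws of $\Lambda$ is
$$
\frac12\sum_i(\lambda_i-1-\ln\lambda_i)\le C\ell^3(\ell^3/k)^2\le C/\ell .
$$
By Pinsker's inequality their total variation distance tends to 0. Since $\tilde H$ is the same continuous function of $\Lambda$ in both cases, the sum of errors of every test is at least $1-o(1)$, uniformly over tests. A constant test shows that $R_n\le1$.
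\end{proof}

\section{Conclusion}

The ratio property does not characterize the exponential law. Together with the limiting law of the $U$-empirical process it does, up to inversion. The tests of \cite{NV} can therefore be supplemented, using the same function $H_n$ and keeping their Bahadur efficiency, so that only Kotlarski's first example remains undetected. No test based on $H_n$ can do more.

The improvement is slow, and the constants in our bounds do not recommend $S_n$ for moderate samples. Theorem \ref{ex} shows that some slowness is unavoidable. At accuracy $n^{-a}$ with $1/2<a<1$, the sample size needed to detect $G_k$ is exponential in a power of $k$, whereas for $a>1$ a polynomial size is enough. The two critical exponents $a=1/2$ and $a=1$ are exact. We have not determined the exact powers of the logarithm in Theorems \ref{thr} and \ref{ex}, or the behavior at $a=1$.

\end{document}
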